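# Ripples Stall the Flow: Tight Depth Bounds for Iterative Gaussianization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Gaussianization builds a normalizing flow without backpropagation: each layer rotates the data at random and transports the coordinates to the standard normal law. The method has long been known to converge weakly, but the number of layers it needs on non-Gaussian data has remained open.

We determine this number up to logarithmic factors. In every dimension $d\ge3$, the worst-case depth needed to reach Wasserstein error $\varepsilon$ is $\tilde\Theta(\varepsilon^{-(d-1)})$. The upper bound holds for all sources of bounded relative entropy. The lower bound holds for the exact algorithm, on a smooth source chosen before the rotations are drawn. It rests on a stability theorem showing that the layers do not amplify very faint signals in the marginals. The same theorem shows that strongly log-concave sources with condition number $1+o(1)$ can require $\varepsilon^{-(d-1)/3+o(1)}$ layers.

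## 1 Introduction

Since Friedman (1987) proposed removing structure from data one projection at a time, the same procedure has been used in density estimation (Chen and Gopinath, 2000; Laparra et al., 2011), colour transfer (Pitié et al., 2007) and generative modelling (Meng et al., 2020; Dai and Seljak, 2021). A layer draws orthonormal directions $\theta_1,\dots,\theta_q$ in $\mathbb R^d$ and applies

$$x\mapsto x+\sum_{i=1}^q\big(T_i(\theta_i\cdot x)-\theta_i\cdot x\big)\theta_i, \tag{1}$$

where $T_i$ is the monotone transport from the current marginal along $\theta_i$ to $N(0,1)$. Starting from a source $\mu$, the laws $\mu_k$ obtained after $k$ layers converge weakly to the standard Gaussian $\gamma$.

The speed of convergence is much less understood. Draxler et al. (2023) analyse Gaussian sources and find a depth that scales linearly with $d$. For other sources they report the same scaling in experiments. We study the general question:

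$$\boxed{\text{how many layers does an arbitrary source need before } W_p(\mu_k,\gamma)\le\varepsilon\,?}$$

For $p=1$, this asks when every 1-Lipschitz test has nearly the same mean under $\mu_k$ and $\gamma$.

**Our first contribution** (Section 4) is the answer, up to logarithms, for $W_1$ when $d\ge3$ and for $W_2$ when $d\ge5$:

> the worst-case depth is $\varepsilon^{-(d-1)}$.

In particular, there is no geometric rate and no bound polynomial in $d$ and $1/\varepsilon$. Both conclusions persist for strongly log-concave sources.

**Our second contribution** (Section 5) is the stability theorem behind the lower bound. A fine ripple on the Gaussian density is almost invisible from most directions, but it is not exactly invisible. Each layer therefore moves the data slightly and changes what later layers see, and the elementary estimate lets this effect double at every step. We prove that

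> a signal of size $e^{-(\log k)^4}$ in the marginals is still negligible after $k$ layers.

**Our third contribution** (Section 6) is a transport–entropy inequality for one-dimensional marginals, with the optimal exponent:

> while the error exceeds $\varepsilon$, each layer removes $\tilde\Omega(\varepsilon^{d-1})$ relative entropy in expectation.

## 2 Related work

The entropy identity (2) below and the first weak convergence results come from projection pursuit and its descendants (Huber, 1985; Chen and Gopinath, 2000; Pitié et al., 2007; Bonnotte, 2013).

Quantitative results are recent. Besides Draxler et al. (2023), Thurin et al. (2026) derive rates for slice matching from Łojasiewicz-type inequalities, whose constants they control for Gaussian distributions. Cozzi and Santambrogio (2025) treat general sources for the continuous-time sliced Wasserstein flow. They use entropy dissipation to show that the squared *sliced* distance to a Gaussian target is $O(1/t)$. Our upper bound spends the same entropy budget, but it concerns the discrete algorithm and the full Wasserstein distance. We know of no earlier matching bounds in this setting.

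The exponent $d-1$ is familiar from ridge approximation (Maiorov, 1999). In tomography, one constructs functions invisible from a given finite set of directions (Logan, 1975). That construction lets the source depend on the directions, so it does not bound a randomized algorithm. Hiding structure along one direction is the idea behind the statistical query bounds of Diakonikolas et al. (2017). There an oracle may round faint signals to zero, which the exact algorithm (1) does not do.

Two classical tools enter our stability proof. One is the diagonalization of the Gaussian-weighted Radon transform (Davison, 1981). The other is conjugation by an exponential weight to prove spatial decay (Combes and Thomas, 1973).

## 3 Definitions and notations

▷ *Measures.* The dimension $d\ge2$ is fixed. Constants $c,C>0$, and the meaning of "large enough", depend only on $d$. We write $\gamma_1,\varphi,\Phi$ for the standard normal law, density and distribution function, and $B_r$ for the closed centred ball of radius $r$. If $X\sim\mu$, then $\mu^\theta$ is the law of $\theta\cdot X$.

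Let $H(\mu)$ be the relative entropy of $\mu$ with respect to the standard Gaussian of the same dimension. We use Pinsker's inequality and three other standard facts:

- $W_2^2(\mu,\gamma)\le2H(\mu)$ (Talagrand, 1996).
- $\int g\,d\mu\le H(\mu)+\log\int e^g\,d\gamma$ (Donsker–Varadhan).
- $\int(\sqrt\rho-\sqrt\varphi)^2\le H(\rho)$ for a density $\rho$ on $\mathbb R$.

▷ *Steps and layers.* Let $H(\mu)<\infty$, let $F$ be the distribution function of $\mu^\theta$, and put $T=\Phi^{-1}\circ F$. The *step* along $\theta$ pushes $\mu$ forward by $x\mapsto x+(T(\theta\cdot x)-\theta\cdot x)\theta$. Call the result $\mu'$. The map $T$ is injective on a set of full $\mu^\theta$-measure, so the step preserves the conditional laws of the other coordinates. The chain rule then gives

$$H(\mu)-H(\mu')=H(\mu^\theta). \tag{2}$$

Fix $q\in\{1,\dots,d\}$. A *layer* draws an independent, uniformly random orthonormal $q$-frame and performs the $q$ steps. These steps do not affect one another's marginals, so their composition is (1). The case $q=d$ is Gaussianization with random rotations, and $q=1$ uses one random direction at a time.

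**Definition 1.** For a source $\mu_0=\mu$, let

$$\mathcal T_p(\mu,\varepsilon)=\min\{k: W_p(\mu_k,\gamma)\le\varepsilon\},\qquad \mathcal N_p(\mu,\varepsilon)=\#\{k\ge0: W_p(\mu_k,\gamma)>\varepsilon\}.$$

Clearly $\mathcal T_1\le\mathcal T_p\le\mathcal N_p$. We bound the first quantity from below and the last from above.

▷ *Ridge projections.* On $L^2(\gamma)$, let $P_\theta$ be conditional expectation given $\theta\cdot x$. For $\kappa>0$, let $\|g\|_\kappa=\|e^{-\kappa|x|^2}g\|_{L^2(\gamma)}$.

## 4 Main result: the depth theorem

**Theorem 2.** *Let $p\in\{1,2\}$ and $d\ge2p+1$.*

*(i) For every source with $H(\mu)<\infty$ and every $\varepsilon\in(0,1/2)$,*

$$\mathbb E\,\mathcal N_p(\mu,\varepsilon)\le C\,H(\mu)\,\varepsilon^{-(d-1)}\log^{d/2}(1/\varepsilon).$$

*(ii) For every small enough $\varepsilon$, there is a source $\mu$ with a smooth density and $\frac12\le d\mu/d\gamma\le\frac32$ such that*

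$$\mathcal T_1(\mu,\varepsilon)\ge c\,\varepsilon^{-(d-1)}\log^{-9(d-1)}(1/\varepsilon)$$

*with probability tending to $1$ as $\varepsilon\to0$.*

(Proof of (i) in Section 6, and of (ii) in Appendix C.) The source in (ii) has $H(\mu)\le1/4$. Over sources with $H(\mu)\le1$, the worst-case expectations of $\mathcal T_p$ and $\mathcal N_p$ are therefore both $\tilde\Theta(\varepsilon^{-(d-1)})$.

▷ *Log-concave sources and the training loss.* Slow convergence does not require several modes. It also affects $H(\mu_k)$, the loss by which flows are usually judged.

**Corollary 3.** *Let $d\ge2$. For each large $k$, there are sources for which the following hold with probability $1-o(1)$.*

*(a) The source has density $e^{-V}$ with $(1-o(1))I\preceq\nabla^2V\preceq(1+o(1))I$, and yet*

$$W_1(\mu_k,\gamma)\ge k^{-3/(d-1)-o(1)},\qquad H(\mu_k)\ge k^{-4/(d-1)-o(1)}.$$

*(b) The source satisfies $\frac12\le d\mu/d\gamma\le\frac32$, and yet $H(\mu_k)\ge c$.*

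(Proof in Appendix C.) By (b), Theorem 2(i) has no counterpart with the error measured in relative entropy.

## 5 Sources that stall the flow

We give a general condition under which the algorithm essentially does nothing, and then exhibit sources that satisfy it.

**Theorem 4.** *Let $k$ be large enough and $\lambda=e^{-(\log k)^4}$. Let $\mu=f\gamma$ be a probability measure, where $f\in C^2$ equals $1$ outside $B_1$ and*

$$\tfrac12\le f\le\tfrac32,\qquad|\nabla f|\le k^2,\qquad\|\nabla^2f\|\le k^4.$$

*Let $\rho_\theta$ be the density of $\mu^\theta$. Let $\mathcal E$ be the event that $\|\rho_\theta-\varphi\|_\infty\le\lambda$ for every direction $\theta$ of the first $k$ layers. With probability at least $\Pr(\mathcal E)-1/k$,*

$$H(\mu)-H(\mu_k)\le\lambda\qquad\text{and}\qquad\max_{i\le k}W_2(\mu_i,\mu)\le\sqrt{2qk\lambda}.$$

(Proof in Appendix B.) The event $\mathcal E$ involves only marginals of the source, and none of the later iterates.

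To first order, each step acts on the accumulated displacement as an orthogonal projection in $L^2(\mu)$, and projections amplify nothing. This linearization cannot be justified in the Gaussian tails, where a tiny amount of mass can change a quantile substantially. We therefore need to show that errors made in the tails do not reach the centre. The next lemma provides this.

**Lemma 5.** *For $\kappa>0$ small enough, every $g\in L^2(\gamma)$ and a uniformly random orthonormal $q$-frame,*

$$\mathbb E\,\Big\|\prod_{i=1}^q(I-P_{\theta_i})\,g\Big\|_\kappa^2\le\big(1+e^{-c/\kappa}\big)\|g\|_\kappa^2 .$$

(Proof in Appendix A.)

▷ *Ripples.* Fix a nonzero, smooth, even function $\beta\ge0$ supported in $B_1$. We require that $\beta$ is at most half the Gaussian density and that $|\hat\beta(\omega)|\le Ce^{-c\sqrt{|\omega|}}$. Appendix C constructs one. For $a\in(0,1]$, define the probability measure

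$$\mu^{a,N}=\gamma+a\,\beta(x)\sin(Nx_1)\,dx.$$

**Lemma 6.** *Let $N=k^{1/(d-1)}(\log k)^9$ with $k$ large. Uniformly in $a$, the source $\mu^{a,N}$ satisfies the assumptions of Theorem 4 with $\Pr(\mathcal E)=1-o(1)$. Moreover, $W_1(\mu^{a,N},\gamma)\ge ca/N$ and $H(\mu^{a,N})\ge ca^2$.*

(Proof in Appendix C.)

## 6 From weak layers to a strong flow

Let $D(\mu)=\mathbb E_\theta H(\mu^\theta)$, with $\theta$ uniform on the sphere.

**Theorem 7.** *Let $p\in\{1,2\}$, $d\ge2p+1$, $\varepsilon\in(0,1/2)$ and $H(\mu)<\infty$. If $W_p(\mu,\gamma)>\varepsilon$, then*

$$D(\mu)\ge c\,\varepsilon^{d-1}\log^{-d/2}(1/\varepsilon).$$

(Proof in Appendix D.) By (2), a layer applied to $\mu_k$ lowers the entropy by $qD(\mu_k)$ in conditional expectation. Hence

$$\mathbb E\sum_{k\ge0}D(\mu_k)\le H(\mu).$$

Each index counted by $\mathcal N_p$ contributes at least the amount in Theorem 7 to this sum. This proves Theorem 2(i). In turn, Theorem 2(ii) shows that the exponent in Theorem 7 cannot be lowered.

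The argument only needs each layer to remove as much entropy in expectation as a random one. So the upper bound also holds when rotations are chosen to maximize the sum of marginal relative entropies.

## 7 Conclusion

With random rotations, iterative Gaussianization has worst-case depth $\tilde\Theta(\varepsilon^{-(d-1)})$. The hard sources are smooth and coincide with the Gaussian outside a ball.

Our results concern exact marginals in fixed dimension, and the hard source depends on $\varepsilon$, as usual for minimax bounds. They do not give the exponent for $W_1$ when $d=2$, or for $W_2$ when $d\le4$. They also leave open whether learned rotations improve the worst case, and whether $H(\mu_k)\to0$ for each fixed source.

# Appendix

## A Proof of Lemma 5

Unmarked norms in this section are Gaussian $L^2$ norms. Write $x=s\theta+y$ with $y\perp\theta$. Let $\Lambda_0,\Lambda_1,\dots$ be the orthonormal polynomials in $|y|^2$ for the standard Gaussian on $\theta^\perp$, and set

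$$M_j^\theta G(s)=\mathbb E_y[\Lambda_j(y)G(s\theta+y)].$$

Each $M_j^\theta$ is a contraction, and $\|M_0^\theta G\|=\|P_\theta G\|$.

▷ *Step 1: transverse modes.* We claim that, for all $t_0\ge1$ and $j\ge1$,

$$\mathbb E_\theta\|M_j^\theta G\|^2\le(Ct_0)^{2j}\big(\mathbb E_\theta\|P_\theta G\|^2+e^{-t_0/4}\|G\|^2\big). \tag{3}$$

The Bargmann transform $\mathcal BG(v)=\int G(x+v)\,d\gamma(x)$ commutes with rotations and sends the Hermite polynomial $He_\alpha$ to $v^\alpha$. It is an isometry when monomials are taken to be orthogonal with $\|v^\alpha\|^2=\alpha!$. Hence $L^2(\gamma)$ is the orthogonal sum of spaces indexed by $(n,\ell)$, with $n=\ell+2i$, on which

$$\mathcal BG(v)=|v|^{2i}Y(v),\qquad Y\text{ harmonic and homogeneous of degree }\ell.$$

Multiplication by $|v|^2$ is adjoint to the Laplacian, and $\|Y\|^2=d(d+2)\cdots(d+2\ell-2)\,\mathbb E_\theta Y(\theta)^2$. These two facts give

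$$\|G\|^2=2^i\,i!\prod_{a=0}^{\ell+i-1}(d+2a)\cdot\mathbb E_\theta Y(\theta)^2. \tag{4}$$

In the same way, $\mathcal B\Lambda_j(w)=|w|^{2j}/\sqrt{b_j}$, where $b_j=\prod_{a=1}^j2a(2a+d-3)\le(Cj)^{2j}$.

Take $G$ in the $(n,\ell)$ space. Then $M_j^\theta G=\alpha_j(\theta)h_{n-2j}$, where $h_r$ is the normalized Hermite polynomial and $\alpha_j=0$ if $2j>n$. Average $\mathcal BG(\theta+w)$ over $w\perp\theta$ with $|w|=r$. Laplace's formula for zonal harmonics gives

$$\sum_j\frac{\alpha_j(\theta)\,r^{2j}}{\sqrt{(n-2j)!\,b_j}}=Y(\theta)\,(1+r^2)^{i}\,\mathbb E(1+\mathrm i\,ru)^\ell, \tag{5}$$

where $u$ is a coordinate of a uniform point on $S^{d-2}$. So each $\alpha_j$ is a constant multiple of $Y$, and $\alpha_0=\sqrt{n!}\,Y$.

By orthogonality of the $h_r$ and of spherical harmonics, the form $\mathbb E_\theta\|M_j^\theta G\|^2$ is diagonal in this decomposition. Call its eigenvalues $\lambda_j(n,\ell)\le1$. For $n\ge1$ put $t=\ell^2/n$. Since $d\ge2$, formula (4) and Hoeffding's inequality give

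$$\lambda_0(n,\ell)\le2^{-n}\binom ni\le e^{-t/2}. \tag{6}$$

For complex $r$, the right side of (5) has modulus at most $|Y(\theta)|e^{n|r|^2/2+\ell|r|}$. For $2\le 2j\le n$, apply Cauchy's estimate on the circle $|r|^2=j/(n(1+t))$, where the exponential is at most $e^{2j}$. Using $n!/(n-2j)!\ge(n/e)^{2j}$ and the bound on $b_j$, we obtain

$$\lambda_j(n,\ell)\le(C(1+t))^{2j}\lambda_0(n,\ell). \tag{7}$$

It remains to check that $\lambda_j\le(Ct_0)^{2j}(\lambda_0+e^{-t_0/4})$.

- If $t\le t_0$, this follows from (7).
- If $j>t_0$, it follows from $\lambda_j\le1$.
- If $j\le t_0<t$, put $x=t/t_0$. Then $x^{2j}e^{-t/4}\le(x^2e^{-x/4})^j\le C^j$, and (6) and (7) give the bound.

This proves (3).

▷ *Step 2: conjugating one projection.* For an operator $A$, write $\tilde A=e^{-\kappa|x|^2}Ae^{\kappa|x|^2}$. Then

$$\tilde P_\theta G(s\theta+y)=e^{-\kappa|y|^2}\,\mathbb E_{y'}\big[e^{\kappa|y'|^2}G(s\theta+y')\big].$$

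The adjoint $\tilde P_\theta^*$ is the same expression with $-\kappa$ in place of $\kappa$. For $\kappa\le1/8$, both are within $C\kappa$ of $P_\theta$ in operator norm.

Expand $e^{z|y|^2}=\sum_jc_j(z)\Lambda_j(y)$. The coefficient $c_j$ is analytic and bounded by $C$ on $|z|\le1/8$. It vanishes to order $j$ at $0$, so $|c_j(z)|\le C(8|z|)^j$ by the Schwarz lemma. Also $|c_0(z)-1|\le C|z|$. Therefore

$$\omega_\theta:=\|(\tilde P_\theta-P_\theta)G\|+\|(\tilde P^*_\theta-P_\theta)G\|\le C\kappa\|P_\theta G\|+C\sum_{j\ge1}(8\kappa)^j\|M_j^\theta G\|.$$

Let $\eta$ be a small constant, let $\kappa\le\eta$, and take $t_0=\eta/\kappa$. By (3) and Minkowski's inequality,

$$\mathbb E_\theta\,\omega_\theta^2\le C\eta^2\big(\mathbb E_\theta\|P_\theta G\|^2+e^{-\eta/(4\kappa)}\|G\|^2\big). \tag{8}$$

▷ *Step 3: a whole layer.* For orthogonal directions, $P_{\theta_i}P_{\theta_j}$ is the projection $P_0$ onto constants. Hence $\prod_i(I-P_{\theta_i})=I-Q$, where

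$$Q=\sum_iP_{\theta_i}-(q-1)P_0$$

is an orthogonal projection with $\|QG\|\ge\|P_{\theta_1}G\|$. When $q\ge2$, we can write

$$\tilde P_0-P_0=\tilde P_{\theta_2}(\tilde P_{\theta_1}-P_{\theta_1})+(\tilde P_{\theta_2}-P_{\theta_2})P_{\theta_1},$$

and likewise for the adjoint. Thus, for every $q$,

$$\Omega:=\|(\tilde Q-Q)G\|+\|(\tilde Q^*-Q)G\|\le C\sum_i\big(\omega_{\theta_i}+\kappa\|P_{\theta_i}G\|\big).$$

Since $\tilde Q^2=\tilde Q$, we have $\langle G,\tilde QG\rangle=\langle\tilde Q^*G,\tilde QG\rangle$. Consequently

$$\|G-\tilde QG\|^2-\|G\|^2=\|\tilde QG-\tilde Q^*G\|^2-\|\tilde Q^*G\|^2\le2\Omega^2-\tfrac12\|P_{\theta_1}G\|^2 .$$

Each $\theta_i$ is uniform. By (8), for $\eta$ small enough, the right side has expectation at most $e^{-\eta/(4\kappa)}\|G\|^2$. Taking $G=e^{-\kappa|x|^2}g$ proves the lemma. ∎

## B Proof of Theorem 4

Set

$$L=\log k,\quad K=qk,\quad R=L^{3/2},\quad\kappa=L^{-3/2},\quad h=k^{-28},\quad\sigma=K(hR)^{1/4}\le k^{-5}.$$

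Number the steps $j=1,\dots,K$, with directions $\theta_j$. Let $X_0=Y\sim\mu$, and put $U_j=\theta_j\cdot Y$ and $S_j=\theta_j\cdot X_{j-1}$. Expectations involving these variables are over $Y$, with the directions fixed.

Let $\rho_j$, $F_j$ and $D_j$ be the density, distribution function and relative entropy of $S_j$. Put $\Delta_j=F_j-\Phi$ and $\delta_j(s)=\Phi^{-1}(F_j(s))-s$, so that

$$X_j=X_{j-1}+\delta_j(S_j)\theta_j.$$

By induction, each $X_j$ has full support and each $s\mapsto s+\delta_j(s)$ is an increasing homeomorphism of $\mathbb R$. Talagrand's inequality gives $\|\delta_j(S_j)\|_2\le\sqrt{2D_j}$. In view of (2), both conclusions of the theorem follow from $\sum_{j\le K}D_j\le\lambda$.

Let $g=\log f$. It vanishes outside $B_1$ and satisfies $|\nabla g|\le Ck^2$ and $\|\nabla^2g\|\le Ck^4$. By (2) and Donsker–Varadhan,

$$\sum_{j\le J}D_j\le\mathbb E[g(Y)-g(X_J)]. \tag{9}$$

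▷ *Auxiliary functions.* Let $\eta_r$ be a fixed smooth probability density on $[-1,1]$, rescaled to $[-r,r]$. Let $\chi_b$ be the piecewise linear cutoff equal to $1$ on $[-b,b]$ and to $0$ outside $[-b-1,b+1]$. Define a smoothed step and the sum of such steps:

$$v_j=\chi_R\,\frac{\eta_h*\Delta_j}{\varphi},\qquad Z_j(y)=\sum_{i\le j}v_i(\theta_i\cdot y)\,\theta_i.$$

Define also

$$z_j(s)=\mathbb E[\theta_j\cdot Z_{j-1}(Y)\mid U_j=s],\qquad e_j=v_j+z_j .$$

Let $\Pi_j$ be the orthogonal projection of $L^2(\mu;\mathbb R^d)$ onto fields of the form $w(\theta_j\cdot y)\theta_j$. By construction,

$$Z_j=(I-\Pi_j)Z_{j-1}+e_j(\theta_j\cdot y)\,\theta_j. \tag{10}$$

Split the error into $e_j^{\rm in}=\chi_{R/2}\,e_j$ and $e_j^{\rm out}=e_j-e_j^{\rm in}$. Let $\psi_j(y)=\int_0^{\theta_j\cdot y}e_j^{\rm out}(s)\,ds$. This function lies in $L^2(\gamma)$ and depends only on $\theta_1,\dots,\theta_j$.

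▷ *A good event.* Let $\mathcal G$ be the event that

$$\|(I-P_{\theta_j})\cdots(I-P_{\theta_{i+1}})\psi_i\|_\kappa\le k^2\|\psi_i\|_\kappa\quad\text{for all }i<j\le K.$$

Condition on all layers up to and including that of step $i$. The product consists of at most $k$ complete, independent layers and at most $2q$ further factors. Each further factor has operator norm at most $C$ for $\|\cdot\|_\kappa$, by Step 2 of Appendix A.

Lemma 5 then bounds the conditional mean square of the left side by $C(1+e^{-c/\kappa})^k\|\psi_i\|_\kappa^2\le C\|\psi_i\|_\kappa^2$. Markov's inequality and a union bound give $\Pr(\mathcal G)\ge1-1/k$.

From now on we assume $\mathcal E\cap\mathcal G$.

**Claim.** *If $\lambda\le\tau^2\le\lambda^{1/3}$ and $\sum_{j\le J}D_j\le\tau^2$, then $\sum_{j\le J}D_j\le\tau^2/2$.*

The theorem follows from the Claim by induction on $J$. Suppose $\sum_{j<J}D_j\le\lambda$. Then $\|X_{J-1}-Y\|_2\le K\sqrt{2\lambda}$. On $\mathcal E$ we have $H(\mu^{\theta_J})\le C\lambda^2$, because $\rho_\theta=\varphi$ outside $[-1,1]$. Hence

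$$\|\delta_J(S_J)\|_2=W_2(\mathrm{law}(S_J),\gamma_1)\le\|X_{J-1}-Y\|_2+C\lambda.$$

Now (9) gives $\sum_{j\le J}D_j\le Ck^3\sqrt\lambda\le\lambda^{1/3}$. If this sum exceeded $\lambda$, taking it as $\tau^2$ would contradict the Claim.

We prove the Claim in four steps, with all indices at most $J$. We repeatedly use that $\tau^ck^Ce^{CR^2}\to0$ for any fixed $c,C>0$. This holds because $\tau\le e^{-L^4/6}$ and $R^2=L^3$.

▷ *Step 1: one-dimensional estimates.* Write $\rho_j-\varphi=2\sqrt\varphi\,w+w^2$, where $w=\sqrt{\rho_j}-\sqrt\varphi$ and $\int w^2\le\tau^2$. For every interval $I$,

$$\int_I|\rho_j-\varphi|\le2\tau\sqrt{\gamma_1(I)}+\tau^2.$$

Let $|s|,|s'|\le R+2$ and $|s-s'|\le r$, with $\sqrt\tau\le r\le R^{-2}$. Since $\min(\Phi,1-\Phi)\le C\varphi$, it follows that

$$|\Delta_j(s)|\le C\tau\sqrt{\varphi(s)},\qquad|\Delta_j(s)-\Delta_j(s')|\le C\tau\sqrt{r\varphi(s)}. \tag{11}$$

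The identity $\Phi(s+\delta_j(s))=\Phi(s)+\Delta_j(s)$ implies $|\delta_j(s)|\le|\Delta_j(s)|/\varphi(R+3)$. A Taylor expansion of the same identity then gives $|\delta_j-\Delta_j/\varphi|\le\tau^{3/2}$ on this range. Therefore

$$|\delta_j(s)|\le\frac{C\tau}{\sqrt{\varphi(s)}},\qquad|\delta_j(s)-\delta_j(s')|\le C\tau\sqrt{\frac r{\varphi(s)}}. \tag{12}$$

For the smoothed step, the same estimates give

$$|v_j-\Delta_j/\varphi|+|v_j-\delta_j|\le C\tau\sqrt{h/\varphi}\ \text{ on }[-R,R],\qquad|v_j|+h|v_j'|\le\frac{C\tau}{\sqrt\varphi}\,\mathbf 1_{|s|\le R+1}. \tag{13}$$

Finally, $1+\delta_j'(s)=\rho_j(s)/\varphi(s+\delta_j(s))$ almost everywhere. On $[-2,2]$ this yields $|\delta_j'|\le C(|\rho_j-\varphi|+|\delta_j|)$, so

$$\int_{-2}^2|\delta_j'|\le C\tau. \tag{14}$$

▷ *Step 2: the inner error is small.* If $|Y|\le R$, then (12) and induction give $|X_i-Y|\le h$ for all $i$. In that case (12) and (13) imply

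$$|\delta_i(S_i)-v_i(U_i)|\le C\tau\sqrt{h/\varphi(U_i)}.$$

The density of $U_i$ is at most $\frac32\varphi$. Summing over $i$, we get

$$\big\|\mathbf 1_{|Y|\le R}\,(X_j-Y-Z_j(Y))\big\|_2\le CK\tau\sqrt{hR}=C\tau\sigma^2/K.$$

Without the indicator, we still have $\|X_j-Y\|_2+\|Z_j(Y)\|_2\le CK\tau\sqrt R$.

Let $\xi=S_j-U_j$ and $\bar\xi(s)=\mathbb E[\xi\mid U_j=s]$. For $|s|\le R/2+2$, we have $\Pr(|Y|>R\mid U_j=s)\le Ce^{-cR^2}$. Use conditional Jensen on $\{|Y|\le R\}$ and conditional Cauchy–Schwarz on its complement. This gives

$$\big\|(\bar\xi-z_j)\mathbf 1_{|s|\le R/2+2}\big\|_{L^2(\gamma_1)}\le C\tau\sigma^2/K. \tag{15}$$

Take $r=\tau^{1/4}$, let $\Theta$ be the distribution function of $\eta_r$, and write $\rho=\rho_{\theta_j}$. Expand $\eta_r*F_j(s)=\mathbb E\,\Theta(s-U_j-\xi)$ to first order in $\xi$. On $\mathcal E$, we obtain

$$\eta_r*\Delta_j=-\eta_r*(\bar\xi\rho)+O\big(\lambda+r^{-2}\,\mathbb E\xi^2\big).$$

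The remainder is $O(\tau^{9/8})$, and by (11) so is $\eta_r*\Delta_j-\Delta_j$ on $[-R,R]$.

The function $z_j\rho$ equals $\varphi(s)\,\mathbb E_\gamma[f\,\theta_j\cdot Z_{j-1}\mid\theta_j\cdot y=s]$. By (13) it is Lipschitz with constant $\tau k^Ce^{CR^2}$. Hence $\eta_r*(z_j\rho)-z_j\rho=O(\tau^{9/8})$, and also $z_j(\rho-\varphi)=O(\tau^{9/8})$. On $[-R,R]$ we conclude that

$$\Delta_j+z_j\varphi=-\eta_r*\big((\bar\xi-z_j)\rho\big)+O(\tau^{9/8}).$$

Divide by $\varphi$, which varies by a bounded factor over distances $r$ on this range. Young's inequality, (15) and (13) give

$$\|e_j^{\rm in}\|_{L^2(\gamma_1)}\le C\tau\sigma^2/K. \tag{16}$$

▷ *Step 3: the outer error does not reach the centre.* Let $\mathsf H^m$ denote the $L^2$ Sobolev norm of order $m$. For $|s|>1$, the conditional laws of $\mu$ and $\gamma$ given $\theta_j\cdot y=s$ coincide. So (13) implies

$$\|e_j^{\rm out}\|_{\mathsf H^1(\gamma_1)}\le C\big(\|v_j\|_{\mathsf H^1(\gamma_1)}+\|Z_{j-1}\|_{\mathsf H^1(\gamma)}\big)\le k^C\tau .$$

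The function $\psi_j$ vanishes where $|\theta_j\cdot y|\le R/2$, a set of Gaussian measure at least $1/2$. With the Gaussian Poincaré inequality, this gives

$$\|\psi_j\|_{\mathsf H^2(\gamma)}\le k^C\tau,\qquad\|\psi_j\|_\kappa\le e^{-\kappa R^2/4}k^C\tau.$$

Define $\Psi_0=0$ and $\Psi_j=(I-P_{\theta_j})\Psi_{j-1}+\psi_j$. The operator $I-P_\theta$ is an orthogonal projection that preserves each Hermite degree, so it does not increase Gaussian Sobolev norms. Hence $\|\Psi_j\|_{\mathsf H^2(\gamma)}\le k^C\tau$. On $\mathcal G$ we also have $\|\Psi_j\|_\kappa\le e^{-L^{3/2}/4}k^C\tau$. Interpolation on a ball shows that $V_j=\nabla\Psi_j$ satisfies

$$\|V_j\|_{L^2(B_3)}^2\le C\|\Psi_j\|_{L^2(B_4)}\|\Psi_j\|_{\mathsf H^2(B_4)}\le(h\tau)^2. \tag{17}$$

Let $\Pi_j^\gamma$ be the analogue of $\Pi_j$ for $\gamma$. Since $\nabla P_{\theta_j}=\Pi_j^\gamma\nabla$, subtracting the recursion for $V_j$ from (10) gives

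$$Z_j-V_j=(I-\Pi_j)(Z_{j-1}-V_{j-1})+(\Pi_j^\gamma-\Pi_j)V_{j-1}+e_j^{\rm in}(\theta_j\cdot y)\,\theta_j. \tag{18}$$

To bound the middle term, note that for any scalar function $w$,

$$\mathbb E_\mu[w\mid U_j]-\mathbb E_\gamma[w\mid U_j]=\frac\varphi\rho\,\mathbb E_\gamma[(f-1)w\mid U_j]+\Big(\frac\varphi\rho-1\Big)\mathbb E_\gamma[w\mid U_j].$$

The middle term of (18) thus has norm at most $C\|V_{j-1}\|_{L^2(B_1)}+C\lambda\|V_{j-1}\|_{L^2(\gamma)}\le Ch\tau$.

The operator $I-\Pi_j$ is a contraction of $L^2(\mu;\mathbb R^d)$, so the errors in (18) at worst add up. By (16), $\|Z_j-V_j\|_{L^2(\mu)}\le C\tau\sigma^2$. With (17), this gives $\|Z_j\|_{L^2(B_3)}\le C\tau\sigma^2$.

Since $Z_j-Z_{j-1}=v_j(\theta_j\cdot y)\theta_j$, it follows from (13) that $\|\delta_j\|_{L^2([-2,2])}\le C\tau\sigma^2$. Every subinterval of length $\sigma^2$ therefore contains a point where $|\delta_j|\le C\tau\sigma$. Applying (12) with $r=\sigma^2$, we obtain

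$$u:=\max_{j\le J}\ \sup_{|s|\le3/2}|\delta_j(s)|\le C\tau\sigma. \tag{19}$$

▷ *Step 4: back to the entropy.* Suppose $Y\in B_1$ or $X_J\in B_1$. We show that every step of this trajectory has length at most $u$.

If $Y\in B_1$, this follows from (19) by forward induction. If $X_J\in B_1$, we argue backwards. By monotonicity of the step, $|X_j|<3/2-u$ forces $|S_j|\le3/2$, and hence $|X_j-X_{j-1}|\le u$.

On all other trajectories, $g(Y)$, $g(X_J)$ and $\nabla g(Y)$ vanish. So (9) and Taylor's formula give

$$\sum_{j\le J}D_j\le Ck^4(Ku)^2-\sum_{j\le J}\mathbb E\big[\theta_j\cdot\nabla g(Y)\,\delta_j(S_j)\big].$$

On $\{Y\in B_1\}$ we have $|S_j-U_j|\le Ku$. Since $U_j$ has a bounded density, (14) and Fubini's theorem give

$$\mathbb E\big[\mathbf 1_{Y\in B_1}|\delta_j(S_j)-\delta_j(U_j)|\big]\le CKu\tau .$$

After replacing $S_j$ by $U_j$, we integrate by parts:

$$\mathbb E\big[\theta_j\cdot\nabla g(Y)\,\delta_j(U_j)\big]=\int\Big(\frac{\rho_{\theta_j}}\varphi\Big)'\delta_j\varphi=-\int_{-1}^1\Big(\frac{\rho_{\theta_j}}\varphi-1\Big)(\delta_j\varphi)'=O(\lambda\tau).$$

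Collecting terms and using (19), $\lambda\le\tau^2$ and $\sigma\le k^{-5}$, we find

$$\sum_{j\le J}D_j\le C\tau^2\big(k^6\sigma^2+k^4\sigma+k\tau\big)\le\tau^2/2 .$$

This proves the Claim and the theorem. ∎

## C Proofs of Lemma 6, Theorem 2(ii) and Corollary 3

▷ *The bump.* Consider the density of $\sum_{j\ge1}c\,j^{-2}\xi_j$, with independent $\xi_j$ uniform on $[-1,1]$. Its Fourier transform at $t$ is a product of sinc factors, at least $\lfloor\sqrt{c|t|/2}\rfloor$ of which have modulus at most $1/2$. For small $c$, a small multiple of the $d$-fold tensor power of this density is a valid $\beta$.

▷ *Lemma 6.* The ripple is odd, so it integrates to zero. The ratio $f=d\mu^{a,N}/d\gamma$ lies in $[\frac12,\frac32]$ and equals $1$ outside $B_1$. It satisfies $|\nabla f|\le CaN\le k^2$ and $\|\nabla^2f\|\le CaN^2\le k^4$.

Let $\alpha$ be the angle between $\theta$ and the first basis vector $\mathbf e_1$. The Fourier transform of $\rho_\theta-\varphi$ at $t$ is

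$$\frac a{2\mathrm i}\big(\hat\beta(t\theta-N\mathbf e_1)-\hat\beta(t\theta+N\mathbf e_1)\big).$$

Since $|t\theta\mp N\mathbf e_1|^2=(t\mp N\cos\alpha)^2+N^2\sin^2\alpha$, Fourier inversion gives

$$\|\rho_\theta-\varphi\|_\infty\le Ce^{-c\sqrt{N\sin\alpha}}.$$

Put $L=\log k$ and $b=k^{-1/(d-1)}L^{-1/2}$. If $\sin\alpha\ge b$, the last bound is at most $Ce^{-cL^{17/4}}\le\lambda$. Also $\Pr(\sin\alpha<b)\le Cb^{d-1}$. A union bound over the $qk$ directions gives $\Pr(\mathcal E)\ge1-CL^{-(d-1)/2}$.

For large $N$, we have $\int\sin(Nx_1)\,d(\mu^{a,N}-\gamma)=a\int\beta\sin^2(Nx_1)\,dx\ge ca$. The test function is $N$-Lipschitz, which gives the bound on $W_1$. It is also bounded by $1$, so Pinsker's inequality gives the bound on $H$. ∎

Lemma 6 and Theorem 4 together show that, with probability $1-o(1)$,

$$\min_{i\le k}W_1(\mu_i,\gamma)\ge\frac{ca}N-\sqrt{2qk\lambda},\qquad H(\mu_k)\ge ca^2-\lambda. \tag{20}$$

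▷ *Theorem 2(ii).* Take $a=1$ and $k=\lfloor c'\varepsilon^{-(d-1)}\log^{-9(d-1)}(1/\varepsilon)\rfloor$. If $c'$ is small, then $c/N\ge2\varepsilon$. The first bound in (20) therefore exceeds $\varepsilon$ for small $\varepsilon$. ∎

▷ *Corollary 3.* For (a), take $a=1/(N^2L)$. Then $\|\nabla^2\log f\|\le C/L$, and (20) gives both estimates. For (b), take $a=1$. ∎

## D Proof of Theorem 7

Put $m=d-1\ge2p$, $R=\sqrt{32\log(1/\varepsilon)}$ and $D=D(\mu)$. We show that $D\le\varepsilon^mR^{-d}$ implies $W_p(\mu,\gamma)\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ then gives the theorem.

Let $g$ have weak derivatives of order $p$ bounded by $1$, and let its derivatives of orders $0,\dots,p-1$ vanish at the origin. We first prove that

$$\Big|\int g\,d(\mu-\gamma)\Big|\le C\varepsilon^p. \tag{21}$$

▷ *Truncation.* Let $\psi(s)=\frac{s^2}4\mathbf 1_{|s|>R/2}$. Since $|\theta\cdot x|\ge|x|/2$ with constant probability, we have $|x|^p\mathbf 1_{|x|>R}\le C\,\mathbb E_\theta\psi(\theta\cdot x)$. Applying Donsker–Varadhan to each marginal gives

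$$\int_{|x|>R}|x|^p\,d(\mu+\gamma)\le C\big(D+e^{-R^2/16}\big)\le C\varepsilon^p.$$

We may therefore multiply $g$ by a smooth cutoff at scale $R$. From now on, $g$ is supported in $B_{2R}$ and its derivatives of order $p$ are bounded by $C$.

▷ *Slicing.* Convolving $g$ with $N(0,\varepsilon^2I)$ changes it uniformly by at most $C\varepsilon^p$. By Fourier inversion in polar coordinates, the smoothed function has integral against $\mu-\gamma$ equal to a constant times

$$\mathbb E_\theta\int_{\mathbb R}\overline{\hat g(t\theta)}\,e^{-\varepsilon^2t^2/2}\,|t|^m\,\widehat{(\rho_\theta-\varphi)}(t)\,dt,$$

where $\rho_\theta$ is the density of $\mu^\theta$. Split $\rho_\theta-\varphi=a_\theta+b_\theta$, with

$$a_\theta=2\sqrt\varphi\,(\sqrt{\rho_\theta}-\sqrt\varphi),\qquad b_\theta=(\sqrt{\rho_\theta}-\sqrt\varphi)^2.$$

Then $\mathbb E_\theta\|a_\theta\|_{L^2(\mathbb R)}^2\le CD$ and $\mathbb E_\theta\|b_\theta\|_{L^1(\mathbb R)}\le D$.

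By Cauchy–Schwarz, Plancherel and $m\ge2p$, the contribution of $a_\theta$ is at most

$$C\|\nabla^pg\|_{L^2(\mathbb R^d)}\Big(D\,\sup_t|t|^{m-2p}e^{-\varepsilon^2t^2}\Big)^{1/2}\le CR^{d/2}\varepsilon^{p-m/2}\sqrt D\le C\varepsilon^p.$$

For $b_\theta$, note that $(\mathrm it)^p\hat g(t\theta)$ is the Fourier transform of $s\mapsto\int_{\theta\cdot x=s}\partial_\theta^pg$. That function is bounded by $CR^m$.

The remaining multiplier, $|t|^m(\mathrm it)^{-p}e^{-\varepsilon^2t^2/2}$, is the Fourier transform of a function with $L^1$ norm $C\varepsilon^{p-m}$. Indeed, for $\varepsilon=1$ the multiplier lies in $\mathsf H^1(\mathbb R)$ because $m-p\ge1$, and the general case follows by scaling. So $b_\theta$ contributes at most $CR^m\varepsilon^{p-m}D\le C\varepsilon^p$. This proves (21).

▷ *Conclusion.* For $p=1$, Kantorovich–Rubinstein duality turns (21) into $W_1(\mu,\gamma)\le C\varepsilon$.

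For $p=2$, we use the following comparison with the Zolotarev distance (Belili and Heinich, 2000; Bołbotowski and Bouchitté, 2025). For laws on $\mathbb R^d$ with finite second moments and equal means,

$$W_2^2(\nu,\nu')\le C\sup\Big\{\int g\,d(\nu-\nu'):\ \nabla g\text{ is 1-Lipschitz}\Big\}.$$

In this supremum we may assume $g(0)=0$ and $\nabla g(0)=0$.

The mean $\bar x$ of $\mu$ satisfies $|\bar x|^2=d\,\mathbb E_\theta(\theta\cdot\bar x)^2\le2dD\le C\varepsilon^4$. The case $p=1$ gives $\int|x|\,d\mu\le C$. Centring $\mu$ therefore changes $\int g\,d\mu$ by at most $C\varepsilon^2$, and moves $\mu$ by at most $C\varepsilon^2$ in $W_2$. The comparison inequality and (21) now give $W_2(\mu,\gamma)\le C\varepsilon$. ∎

## References

- N. Belili and H. Heinich. Distances de Wasserstein et de Zolotarev. *C. R. Acad. Sci. Paris*, 2000.
- K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.
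- N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, 2013.
- S. Chen and R. Gopinath. Gaussianization. *NIPS*, 2000.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM J. Imaging Sci.*, 2025.
- B. Dai and U. Seljak. Sliced iterative normalizing flows. *ICML*, 2021.
- M. Davison. A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*, 1981.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr and U. Köthe. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.
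- J. Friedman. Exploratory projection pursuit. *JASA*, 1987.
- P. Huber. Projection pursuit. *Ann. Statist.*, 1985.
- V. Laparra, G. Camps-Valls and J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Networks*, 2011.
- B. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 1975.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.
- C. Meng, Y. Song, J. Song and S. Ermon. Gaussianization flows. *AISTATS*, 2020.
- F. Pitié, A. Kokaram and R. Dahyot. Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.*, 2007.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- G. Thurin, C. Boyer and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.
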